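# A Near-Optimal Approach to Convex Minimization with Surrogate Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

When source data is expensive to consult, an optimizer can rely on a surrogate objective with a similar Hessian. If the Hessians are close in operator norm, order $\varepsilon^{-1/2}$ source gradients are necessary and sufficient for accuracy $\varepsilon$. For linear models, however, closeness of the data distributions in total variation gives closeness of the Hessians in trace norm. The gradient complexity under such a condition was known only for quadratics, even with a zero surrogate. We determine it up to logarithmic factors, for every Schatten norm and jointly in all parameters, for convex objectives with Lipschitz Hessian. Under the trace norm, the dependence on accuracy is $\varepsilon^{-1/3}$. This improves the $\varepsilon^{-1/2}$ bound for general surrogates and the $\varepsilon^{-3/7}$ bound for the zero surrogate. Our algorithm is deterministic, and its query count does not depend on the dimension.

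## 1. Introduction

Training data is often held by another party or is too large to scan frequently. Each gradient of the training objective then costs a round of communication or a full pass. The learner may also hold a surrogate, such as a public or older dataset, that it can use freely.

Basaran et al. (2025) use a surrogate for certified unlearning. They substitute its Hessian for the source Hessian in a Newton step, and bound the difference between the two by the total variation distance between the distributions. They state this bound in operator norm, but their argument works in every matrix norm. For a linear model, each sample Hessian has rank one, so the same bound holds in trace norm. The surrogate can therefore be badly wrong in only a few directions at any point.

For a quadratic, these directions are fixed and can be learned once. For other objectives, they change as the iterate moves. This leaves the following question.

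- *How many source gradients are needed to minimize a convex objective when the surrogate Hessian is accurate in trace norm, or in another Schatten norm?*

**Main Result.** Suppose that the Hessians differ by at most $\delta$ in Schatten $p$-norm, the source Hessian is $\gamma$-Lipschitz, and a minimizer has norm at most $R$. Put

$$a=\frac{\delta R^2}{\varepsilon},\qquad c=\frac{\gamma R^3}{\varepsilon},\qquad 
\Phi_p=\min\Big\{a^{1/2},\ a^{\frac{p}{2p+1}}+(a^pc^2)^{\frac1{2p+7}}\Big\}.\tag{1}$$

The gradient complexity is $\Phi_p$ up to logarithmic factors (Theorems 4.2 and 4.3). For the trace norm,

$$\Phi_1=\min\{a^{1/2},\ a^{1/3}+a^{1/9}c^{2/9}\}.$$

**Contributions.**

- We give a deterministic algorithm that attains (1). Its dependence on accuracy, $\varepsilon^{-p/(2p+1)}$, is the same as for quadratics.
- We prove a matching lower bound, including the mixed term, which quadratics do not exhibit. It also covers randomized algorithms with bounded queries.
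- We express the guarantee for linear models through the total variation distance between source and surrogate.

## 2. Related Works

***Optimization with Surrogates.*** Hessian similarity underlies DANE (Shamir et al., 2014) and the proxy method of Woodworth et al. (2023). Under operator-norm similarity, Kovalev et al. (2022) attain $O(\sqrt a)$ queries. The square root is necessary in that model (Arjevani & Shamir, 2015), and it persists for inexact Newton methods with Lipschitz Hessians (Agafonov et al., 2024). Sokolov et al. (2026) apply optimal inexact Newton acceleration to distributed learning. We improve on $\sqrt a$ by using the whole spectrum of the error.

***Spectrally Bounded Hessians.*** The closest work is Liu et al. (2023), which treats the zero surrogate. They establish the exponent $p/(2p+1)$ for quadratics. For convex objectives with Lipschitz Hessian, their exponent is $(7p+2)/(14p+7)$, which is $3/7$ at $p=1$. The quasi-Newton method of Jiang & Mokhtari (2023) has exponent $2/5$, with a polynomial dependence on dimension. To our knowledge, the gap between quadratics and general convex objectives has remained open.

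***Techniques We Build On.*** Correcting a matrix model only when a test fails, and charging the corrections to a matrix norm, follows Karmarkar et al. (2025). Our correction is a block Powell symmetric Broyden update. Lemmas C.1 and C.2 adapt a device from the work of Zhang et al. (2026) on lazy second-order oracles: Hessians along a segment are compared through convexity and second differences, and the comparisons are summed with geometric weights. The outer loop uses the movement bound of Monteiro & Svaiter (2013), amortized as in Kovalev & Gasnikov (2022). The lower bound combines smoothed maxima (Guzmán & Nemirovski, 2015), Nesterov's chain, random embeddings (Woodworth & Srebro, 2016), and Wishart matrices (Braverman et al., 2020).

## 3. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_K^2=v^\top Kv$. The Schatten norm $\|E\|_{S_p}$ is the $\ell_p$ norm of the singular values, with $1\le p<\infty$. The letter $C$ denotes absolute constants.

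**Oracle model.** The surrogate $F_s:\mathbb R^d\to\mathbb R$ is known, and computation with it is free. A query at $w$ returns the source value $F(w)$ and gradient $\nabla F(w)$.

**Definition 3.1.** A point $w$ is *$\varepsilon$-optimal* if $F(w)-\min F\le\varepsilon$. The *gradient complexity* is the least number of queries with which a deterministic algorithm finds such a point, in the worst case over dimensions and admissible pairs $(F,F_s)$.

**Surrogate steps.** Let $\phi_{\mu,y}(w)=F(w)+\frac\mu2\|w-y\|^2$. The standard surrogate step for this function is

$$w^+=\arg\min_v\Big\{F_s(v)+\langle\nabla F(w)-\nabla F_s(w),v\rangle+\tfrac\mu2\|v-y\|^2\Big\}.\tag2$$

**Accelerated steps.** Let $\theta_0=1$, and define $\theta_{t+1}\in(0,1)$ by $(1-\theta_{t+1})/\theta_{t+1}^2=1/\theta_t^2$. Then $(t+2)/2\le1/\theta_t\le t+1$. Starting from $x_0=z_0$, Nesterov's iteration is

$$y_t=(1-\theta_t)x_t+\theta_tz_t,\qquad x_{t+1}=y_t-g_t,\qquad z_{t+1}=z_t-g_t/\theta_t,\tag3$$

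where $g_t$ approximates $M^{-1}\nabla\Psi(y_t)$ for an objective $\Psi$ and a fixed metric $M\succ0$.

**This work.** Step (2) is guaranteed to contract only when $\mu$ is at least of order $\delta$. We reach smaller $\mu$ by running (3) in the metric of the source Hessian, using the surrogate to solve the resulting linear systems.

## 4. Methodology

The method has three parts.

1. **(Hessian estimation.)** Solve Newton systems with the surrogate Hessian, repairing it whenever a source gradient exposes an error.
2. **(Model update.)** Reduce the optimality gap by a constant factor using the Hessian at a single point.
3. **(Distance control.)** Use an outer proximal loop to keep most subproblems local.

**Assumption 4.1.** The functions $F,F_s$ are twice continuously differentiable. The function $F$ is convex and has a minimizer $w^*$ with $\|w^*\|\le R$. For known $\delta,\gamma,R>0$ and all $w,v$,

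$$\|\nabla^2F(w)-\nabla^2F_s(w)\|_{S_p}\le\delta,\qquad \|\nabla^2F(w)-\nabla^2F(v)\|\le\gamma\|w-v\|.$$

**1. Hessian estimation.** Let $\phi=\phi_{\mu,y}$, and suppose that $\phi(w_0)-\min\phi\le\Delta$. Set

$$L=\max\Big\{\mu,\ \gamma^{2/3}\Delta^{1/3},\ 5\mu(\delta/\mu)^{\frac{2p}{2p+1}}\Big\},\qquad K=\nabla^2\phi(w_0)+LI.\tag4$$

Our initial model of $K$ is $\nabla^2F_s(w_0)+(\mu+L)I$. Lemma B.1 shows that at most $2(5\delta/L)^p$ repairs are needed, however many systems we solve.

**2. Model update.** Let $\rho=\sqrt{2\Delta/\mu}$, and let $i_*\ge0$ be the least integer with $12\gamma\rho\le64^{i_*}L$. Define

$$\Psi(x)=\sum_{i=0}^{i_*}\omega_i\,\phi\big(w_0+s_i(x-w_0)\big)-\min\phi,\qquad s_i=1-2^{-i-1},\tag5$$

where $\omega_i\propto64^{-i}$ and $\sum_i\omega_i=1$. The value of each term controls the curvature of the preceding term.

The procedure $\mathrm{Reduce}(\phi,w_0,\Delta)$ runs $N=\lceil640\sqrt{L/\mu}\,\rceil$ steps of (3) on $\Psi$ from $w_0$, with $M=1600K$. It solves each linear system to relative error $1/(20N^3)$ and returns $w_0+(\sum_i\omega_is_i)(x_N-w_0)$. It does not need to know $\min\phi$.

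**3. Distance control.** The outer loop runs (3) on the Moreau envelope of $F$. Its length $J$ is chosen in Appendix C.

> **Algorithm 1: Minimization with Surrogate Curvature**
>
> 1. Set $\lambda=\varepsilon J^2/(9R^2)$, $\eta=R/(5J^3)$ and $x_0=z_0=0$.
> 2. Run $J$ steps of (3) with $g_t=(y_t-\mathrm{Prox}(y_t))/2$.
> 3. Return $\mathrm{Prox}(x_J)$.
>
> **Procedure** $\mathrm{Prox}(y)$
>
> 1. Let $\mu$ be the smallest of $\lambda,2\lambda,4\lambda,\dots$ that is at least $3\delta$. From $w=y$, repeat (2) until a step has length at most $\eta$.
> 2. While $\mu>\lambda$:
>    - Halve $\mu$ and set $\Delta=3\mu(\|w-y\|+\eta)^2$.
>    - While $\Delta>\mu\eta^2/2$, set $w\leftarrow\mathrm{Reduce}(\phi_{\mu,y},w,\Delta)$ and $\Delta\leftarrow3\Delta/4$.
> 3. Return $w$.

### 4.1. Theoretical Principles

**Theorem 4.2.** Under Assumption 4.1, Algorithm 1 returns an $\varepsilon$-optimal point after at most $C(1+\Phi_p)\log^3(2+a)$ queries.

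*Proof.* See Appendices A–C.

**Theorem 4.3.** There are absolute constants $a_0,C$ such that the following hold whenever $a\ge a_0$. Consider an algorithm that makes at most $\Phi_p/(C\log(2+a))$ queries.

1. If it is deterministic, it fails to return an $\varepsilon$-optimal point on some instance of Assumption 4.1.
2. If it is randomized, and its queries and output lie in a ball whose radius does not depend on $d$, it fails with probability at least $1/2$ on some instance.

Both statements hold with $F_s=0$.

*Proof.* See Appendix D.

Both proofs arrive at the same balance. There are $J$ regions, and each requires $m$ new directions to be learned, where

$$m^{2+1/p}J^2=a,\qquad m^3J^{7/2}=c.\tag6$$

The product $mJ$ is the mixed term in (1).

### 4.2. From Theory to Practice

The following is the total variation bound of Basaran et al. (2025), read in a Schatten norm.

**Proposition 4.4.** Let $F$ and $F_s$ be the risks of a loss $\ell$ under distributions $P$ and $P_s$, possibly with a common regularizer. If $\|\nabla^2_w\ell(w,z)\|_{S_p}\le\beta$ everywhere, one may take $\delta=2\beta\,\mathrm{TV}(P,P_s)$.

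**Corollary 4.5.** Let $\ell(w,(x,y))=h_y(\langle x,w\rangle)$, where $\|x\|\le1$, $0\le h_y''\le1$, and $h_y''$ is $1$-Lipschitz. Suppose that $\mathrm{TV}(P,P_s)\le\tau$ and $\|w^*\|\le R$. An $\varepsilon$-optimal point can be found with

$$\tilde O\big(1+(\tau R^2/\varepsilon)^{1/3}+\tau^{1/9}R^{8/9}\varepsilon^{-1/3}\big)$$

queries. With the regularizer $\frac\alpha2\|w\|^2$, a point within distance $r\le R$ of $w^*$ can be found with

$$\tilde O\big((1+(\tau/\alpha)^{1/3})\log(2R/r)+(\tau/\alpha)^{1/9}(R/\alpha)^{2/9}\big)$$

queries. Here $\tilde O$ hides logarithmic factors.

*Proofs.* See Appendix E.

The corresponding operator-norm bounds have leading terms $(\tau R^2/\varepsilon)^{1/2}$ and $(\tau/\alpha)^{1/2}\log(2R/r)$.

## 5. Conclusion

We have determined, up to logarithmic factors, the gradient complexity of convex minimization under Schatten-norm similarity. The results concern query counts with exact gradients. They do not bound arithmetic cost or cover noisy gradients, which would affect our finite differences. The logarithmic gap and the case of randomized algorithms with unbounded queries remain open.

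## Impact Statement

This work is theoretical and reports no experiments. Fewer queries can reduce communication with a data holder, but they do not by themselves give a privacy guarantee.

## A. Accelerated Steps with Errors

In this appendix, $\Psi\ge0$ is convex and differentiable, $|\cdot|=\|\cdot\|_M$, and $G_t=M^{-1}\nabla\Psi(y_t)$. Call step $t$ of (3) *regular* if

$$\Psi(x_{t+1})\le\Psi(y_t)-\langle G_t,g_t\rangle_M+\tfrac14|g_t|^2.$$

Suppose that the step is regular and $|g_t-G_t|\le\zeta$. For every $v$, convexity gives $\Psi(x_{t+1})\le\Psi(v)+\langle G_t,x_{t+1}-v\rangle_M+\frac14|g_t|^2$. Since $g_t=y_t-x_{t+1}$, it follows that

$$\Psi(x_{t+1})\le\Psi(v)+\tfrac12|y_t-v|^2-\tfrac12|x_{t+1}-v|^2-\tfrac14|g_t|^2+\zeta|x_{t+1}-v|.\tag7$$

**Lemma A.1.** Let $|x_0-u|\le D$ and $\Psi(u)\le D^2$. Suppose that the first $N$ steps are regular, with errors at most $\zeta\le D/(10N^3)$. Then $\Psi(x_N)\le\Psi(u)+4D^2/N^2$. If $\Psi(u)=0$, then also $\sum_{t<N}(t+2)^2|g_t|^2\le16D^2$.

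*Proof.* Take $v=(1-\theta_t)x_t+\theta_tu$ in (7). Then $y_t-v=\theta_t(z_t-u)$ and $x_{t+1}-v=\theta_t(z_{t+1}-u)$. Bound $\Psi(v)$ by convexity, divide by $\theta_t^2$, and sum. With $Z=\max_{1\le n\le N}|z_n-u|$, we get for $1\le n\le N$

$$\frac{\Psi(x_n)-\Psi(u)}{\theta_{n-1}^2}+\frac12|z_n-u|^2+\sum_{t<n}\frac{|g_t|^2}{4\theta_t^2}\le\frac{D^2}2+\zeta N^2Z.$$

The first term is at least $-N^2D^2$. Hence $Z^2\le3N^2D^2+DZ/5$, which gives $Z\le2ND$. The right side is therefore at most $D^2$, and both claims follow at $n=N$. ∎

The inner loop is smooth only on a sublevel set, so we must also confine the iterates.

**Lemma A.2.** Let $\Psi$ be $C^2$, with $\nabla^2\Psi\preceq M/2$ on $\{\Psi\le16\Delta\}$. Suppose that $\Psi(x_0)\le\Delta$ and $|g_t-G_t|\le|G_t|/(20N^3)$. Then the first $N$ steps are regular, with errors at most $\zeta=\sqrt\Delta/(10N^3)$.

*Proof.* Fix $x$ with $\Psi(x)<16\Delta$. Put $G=M^{-1}\nabla\Psi(x)$ and $q(v)=\Psi(x)+\langle G,v\rangle_M+\frac14|v|^2$.

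If $q(v)<16\Delta$, then $\Psi(x+v)\le q(v)$. Indeed, $q(sv)<16\Delta$ for $s\in[0,1]$, so Taylor's bound rules out a first $s$ with $\Psi(x+sv)=16\Delta$. Taking $v=-2G$ gives $|G|^2\le\Psi(x)$. Consequently, for every $v$,

$$q(v)\le\big(\sqrt{\Psi(x)}+|v|/2\big)^2.\tag8$$

Let $V_t=\Psi(x_t)+\frac12|x_t-x_{t-1}|^2$, with $x_{-1}=x_0$. We prove by induction that $\sqrt{V_t}\le\sqrt\Delta+\sqrt2\zeta t$, which is at most $1.15\sqrt\Delta$.

We have $y_0=x_0$, and $y_t-x_t=\theta_t(\theta_{t-1}^{-1}-1)(x_t-x_{t-1})$ for $t\ge1$. Thus $|y_t-x_t|\le|x_t-x_{t-1}|$. By (8),

$$\sqrt{\Psi(y_t)}\le(1+2^{-1/2})\sqrt{V_t}<2\sqrt\Delta.$$

So $|G_t|\le2\sqrt\Delta$, the error is at most $\zeta$, and $|g_t|\le2.1\sqrt\Delta$. Applying (8) at $y_t$ with $v=-g_t$ shows that the step is regular. Now (7) with $v=x_t$ gives $V_{t+1}\le V_t+\zeta\sqrt{2V_{t+1}}$. Hence $\sqrt{V_{t+1}}\le\sqrt{V_t}+\sqrt2\zeta$. ∎

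## B. Solving Newton Systems with a Surrogate Hessian

**Lemma B.1.** Let $K\succeq LI$, and let $B_0$ be a known symmetric matrix with $\|K-B_0\|_{S_p}\le\delta$. Suppose that, for any chosen $\chi>0$, one query returns $\tilde K(u)$ with $\|\tilde K(u)-Ku\|\le\chi L\|u\|$. Let $0<\nu\le1/2$. For each of $N$ adaptively chosen vectors $g$, we can deterministically compute $z$ with

$$\|z-K^{-1}g\|_K\le\nu\|K^{-1}g\|_K,$$

using $O(N\log(1/\nu)+(5\delta/L)^p)$ queries in total.

*Proof.* Choose $\chi\le\min\{1/20,\nu/8\}$ so small that $(s+30\chi)^p\le s^p+\frac12$ on $[0,5\delta/L]$. We maintain one symmetric model $B$, initially $B_0$, across all systems.

For each $g$, start with $z=0$ and $r=g$. If $B$ is invertible, put $v=B^{-1}r$ and test whether

$$\|\tilde K(v)-Bv\|\le L\|v\|/4.$$

If the test passes, set $z\leftarrow z+v$ and $r\leftarrow r-\tilde K(v)$. Otherwise, repair $B$ as described below. If $B$ is singular, repair it using a nonzero null vector $v$, which necessarily fails the test.

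*Passed tests.* We use $\|x\|_{K^{-1}}\le\|x\|/\sqrt L$ and $\sqrt L\|v\|\le\|v\|_K$. Since $\|Kv-r\|\le(\frac14+\chi)L\|v\|$, these give $\|v\|_K\le2\|r\|_{K^{-1}}$. The new residual has $K^{-1}$-norm at most $\|v\|_K/4\le\|r\|_{K^{-1}}/2$. After $n$ passes with steps $v_i$,

$$\|g-Kz\|_{K^{-1}}\le2^{-n}\|g\|_{K^{-1}}+\chi\sum_i\|v_i\|_K\le(2^{-n}+4\chi)\|g\|_{K^{-1}}.$$

Thus $\lceil\log_2(2/\nu)\rceil$ passes suffice.

*Repairs.* Write $E=K-B$. Let $\Pi$ project onto the span of $v$ and $\tilde K(v)-Bv$. Failure of the test gives $\|\Pi E\Pi\|\ge(\frac14-\chi)L\ge L/5$.

Query an orthonormal basis $\{u_i\}$ of this span, and put $Y=\sum_i(\tilde K(u_i)-Bu_i)u_i^\top$. Then $\|Y-E\Pi\|_{S_1}\le2\chi L$. Update

$$B\leftarrow B+Y+Y^\top-\tfrac12(\Pi Y+Y^\top\Pi).$$

The new error is within $6\chi L$ of $\Pi^\perp E\Pi^\perp$ in $S_p$ norm. The matrix $\Pi E\Pi+\Pi^\perp E\Pi^\perp$ is the average of $E$ and its conjugate by the reflection $2\Pi-I$. Therefore

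$$\|\Pi^\perp E\Pi^\perp\|_{S_p}^p\le\|E\|_{S_p}^p-(L/5)^p.$$

By the choice of $\chi$, each repair lowers $(5\|E\|_{S_p}/L)^p$ by at least $1/2$. There are at most $2(5\delta/L)^p$ repairs, each costing at most three queries. ∎

## C. Upper Bound on the Number of Queries (Proof of Theorem 4.2)

In Lemmas C.1–C.3, $\phi=\phi_{\mu,y}$ is shifted to have minimum $0$, attained at $\bar w$. We assume $\phi(w_0)\le\Delta$ and write $H_0=\nabla^2\phi(w_0)$. Strong convexity gives $\|w_0-\bar w\|\le\rho$.

**Lemma C.1.**

(a) If $w=\sigma w_0+(1-\sigma)v$ with $0<\sigma\le1$, and $\Gamma\ge\max\{\Delta,\phi(v)\}$, then

$$\nabla^2\phi(w)\preceq\sigma^{-1}H_0+3\sigma^{-2}\gamma^{2/3}\Gamma^{1/3}I.$$

(b) $\|\bar w-w_0\|_{H_0}^2\le8\Delta+3\gamma^{2/3}\Delta^{1/3}\rho^2$.

*Proof.* (a) For a unit vector $u$ and $t>0$, convexity gives

$$\phi(w\pm\sigma tu)\le\sigma\phi(w_0\pm tu)+(1-\sigma)\phi(v).$$

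Add the two inequalities and use

$$|\phi(x+h)+\phi(x-h)-2\phi(x)-h^\top\nabla^2\phi(x)h|\le\gamma\|h\|^3/3.$$

Since $\phi(w)\ge0$, we obtain

$$\sigma^2t^2\,u^\top\nabla^2\phi(w)u\le\sigma t^2\,u^\top H_0u+2\Gamma+\gamma t^3.$$

Take $t=(\Gamma/\gamma)^{1/3}$.

(b) We may assume $r=\|\bar w-w_0\|>0$. Let $u=(\bar w-w_0)/r$. On the segment $[w_0,\bar w]$ we have $0\le\phi\le\Delta$. For $0<t\le r/2$,

$$t^2u^\top H_0u-\gamma t^3\le\phi(w_0+2tu)-2\phi(w_0+tu)+\phi(w_0)\le2\Delta.$$

Taking $t=\min\{r/2,(\Delta/\gamma)^{1/3}\}$ gives $u^\top H_0u\le8\Delta/r^2+3\gamma^{2/3}\Delta^{1/3}$. ∎

Part (a) needs a bound on $\phi$ at a point beyond $w$. The average (5) supplies one.

**Lemma C.2.** The function (5) satisfies $\nabla^2\Psi\preceq800K$ on $\{\Psi\le16\Delta\}$.

*Proof.* Let $v_i=w_0+s_i(x-w_0)$. Since $\frac{63}{64}64^{-i}\le\omega_i\le64^{-i}$, we have $\phi(v_i)\le25\cdot64^i\Delta$.

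For $i<i_*$, write $v_i=\sigma w_0+(1-\sigma)v_{i+1}$, where $\sigma=1-s_i/s_{i+1}\ge2^{-i-2}$. Lemma C.1(a) with $\Gamma=27\cdot64^{i+1}\Delta$ gives

$$\nabla^2\phi(v_i)\preceq2^{i+2}H_0+576\cdot16^iLI.$$

For the last term, strong convexity gives $\|v_0-\bar w\|\le5\rho$. Hence $\|v_{i_*}-w_0\|\le2\|v_0-w_0\|\le12\rho$, and the choice of $i_*$ gives $\omega_{i_*}\nabla^2\phi(v_{i_*})\preceq H_0+LI$. Summing,

$$\nabla^2\Psi(x)=\sum_i\omega_is_i^2\nabla^2\phi(v_i)\preceq6H_0+769LI\preceq800K.\qquad∎$$

**Lemma C.3.** Reduce returns $w$ with $\phi(w)\le3\Delta/4$. It uses $O(N\log N)$ queries, where

$$N=O\Big(1+(\delta/\mu)^{\frac p{2p+1}}+(\gamma^2\Delta/\mu^3)^{1/6}\Big).$$

*Proof.* We have $\Psi(w_0)\le\Delta$. Convexity and $s_i\ge1/2$ give $\Psi(\bar w)\le\Delta/2$. By Lemma C.1(b),

$$\|\bar w-w_0\|_M^2\le1600(8\Delta+4L\rho^2)\le25600\,\Delta L/\mu=:D^2.$$

Since $D^2\ge\Delta$, Lemmas C.2, A.2 and A.1 apply with $u=\bar w$. They give $\Psi(x_N)\le\Delta/2+4D^2/N^2\le3\Delta/4$. Jensen's inequality transfers this bound to the returned point.

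For the linear systems, use Lemma B.1 with $B_0=\nabla^2F_s(w_0)+(\mu+L)I$ and

$$\tilde K(u)=\frac{\nabla F(w_0+su)-\nabla F(w_0)}s+(\mu+L)u.$$

The error is at most $\gamma s\|u\|^2/2$, so a small $s$ achieves any $\chi$. By (4), $(5\delta/L)^p\le(\delta/\mu)^{p/(2p+1)}\le N$. The systems therefore cost $O(N\log N)$ queries.

Each gradient of $\Psi$ costs $i_*+1$ queries. This is $O(\log N)$, because $\gamma\le L^{3/2}\Delta^{-1/2}$ implies $\gamma\rho/L\le\sqrt{2L/\mu}$. ∎

Let $\bar w_\mu(y)$ minimize $\phi_{\mu,y}$, and put $r_\mu(y)=\|\bar w_\mu(y)-y\|$.

**Lemma C.4.** $\mathrm{Prox}(y)$ returns $w$ with $\phi_{\lambda,y}(w)-\min\phi_{\lambda,y}\le\lambda\eta^2/2$, and hence $\|w-\bar w_\lambda(y)\|\le\eta$. If $\lambda\ge3\delta$, it uses $O(\log(2+r_\lambda/\eta))$ queries. In general, it uses

$$O\big(n\log(2n)\log(2+\delta/\lambda)\log(2+r_\lambda/\eta)\big)$$

queries, where

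$$n=n(y)=1+(\delta/\lambda)^{\frac p{2p+1}}+\big(\gamma(r_\lambda+\eta)/\lambda\big)^{1/3}.$$

*Proof.* We have $\nabla F(\bar w_\mu)=\mu(y-\bar w_\mu)$. Monotonicity of $\nabla F$ and Cauchy–Schwarz give $(2r_{2\mu}-r_\mu)(r_{2\mu}-r_\mu)\le0$. Thus $r_{2\mu}\le r_\mu\le2r_{2\mu}$.

In the first phase, $\mu\ge3\delta$. The problem in (2) is strongly convex because $\nabla^2F_s\succeq-\delta I$. Its optimality condition gives $\|\nabla\phi_{\mu,y}(w^+)\|\le\delta\|w^+-w\|$. Hence $\|w^+-\bar w_\mu\|\le\frac13\|w^+-w\|$, so each step halves the distance to $\bar w_\mu$. The phase ends after $O(\log(2+r_\lambda/\eta))$ steps, with gap at most $\mu\eta^2/2$.

Suppose that the phase with parameter $2\mu$ ends at $w$ with gap at most $\mu\eta^2$. Put $r=\|w-y\|+\eta$, so that $r_{2\mu}\le r\le r_\lambda+2\eta$. Then

$$\phi_{\mu,y}(w)-\phi_{\mu,y}(\bar w_\mu)\le\mu\eta^2+\tfrac\mu2r_\mu^2\le3\mu r^2.$$

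So the next phase starts with a valid $\Delta$. It calls Reduce $O(\log(2+r_\lambda/\eta))$ times, each time with $N=O(n)$. There are $O(\log(2+\delta/\lambda))$ phases. ∎

**Proof of Theorem 4.2.** Let $\Psi(y)=\min_w\phi_{\lambda,y}(w)-\min F$ be the shifted Moreau envelope. It is nonnegative, convex and $\lambda$-smooth, vanishes at $w^*$, and has gradient $\lambda(y-\bar w_\lambda(y))$.

Take $M=2\lambda I$ and $D=\sqrt{2\lambda}R$. Every step is regular, and its error is at most $\sqrt{2\lambda}\,\eta/2=D/(10J^3)$. Lemma A.1 gives

$$\Psi(x_J)\le\frac{8\lambda R^2}{J^2},\qquad\sum_{t<J}(t+2)^2\|y_t-\mathrm{Prox}(y_t)\|^2\le64R^2.\tag9$$

The output $w$ satisfies $F(w)-\min F\le\Psi(x_J)+\lambda\eta^2/2\le\varepsilon$.

To count queries, denote the last center $x_J$ by $y_J$. Since $\frac\lambda2r_\lambda(x_J)^2\le\Psi(x_J)$, we have $r_\lambda(y_J)\le4R/J$. By (9), all the $r_\lambda(y_t)$ are $O(R)$. Hölder's inequality gives

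$$\sum_{t<J}\|y_t-\mathrm{Prox}(y_t)\|^{1/3}\le(64R^2)^{1/6}\Big(\sum_{t<J}(t+2)^{-2/5}\Big)^{5/6}=O(R^{1/3}J^{1/2}).$$

The terms involving $\eta$ and the last call add only $O(R^{1/3})$. Since $\delta/\lambda=9a/J^2$ and $\gamma R/\lambda=9c/J^2$,

$$\sum_{t\le J}n(y_t)=O\Big(J+a^{\frac p{2p+1}}J^{\frac1{2p+1}}+c^{1/3}J^{-1/6}\Big).\tag{10}$$

Let $(m_*,J_*)$ be the positive real solution of (6), and put $T_*=m_*J_*$. Then

$$T_*=(a^pc^2)^{\frac1{2p+7}}=a^{\frac p{2p+1}}J_*^{\frac1{2p+1}}=c^{1/3}J_*^{-1/6},\qquad a=T_*^2m_*^{1/p}.\tag{11}$$

If $a\ge1$ and $T_*\le\sqrt a$, then $m_*\ge1$ and $J_*\le T_*$. Choose $J=\lceil J_*\rceil$. Now (10) is $O(\Phi_p)$, and every logarithm in Lemma C.4 is $O(\log(2+a))$.

Otherwise, choose $J=\lceil\sqrt{27a}\,\rceil=O(1+\Phi_p)$. Then $\lambda\ge3\delta$, and each call costs $O(\log(2+a))$ queries. ∎

## D. Lower Bound on the Number of Queries (Proof of Theorem 4.3)

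### D.1. The Hard Functions

A *block* of size $m$ is a pair $(X,b)$, where $X$ has $m$ columns, $\|X\|\le3$ and $\|b\|\le1$. We also require a vector $n$ with

$$Xn=0,\qquad\langle b,n\rangle=1,\qquad\|n\|\le200m.$$

A point $x$ *solves* the block if $\langle b,x\rangle>\|Xx\|$. Define

$$q(x)=\tfrac12\|Xx\|^2+\tfrac12(1-\langle b,x\rangle)^2,\qquad Q(x)=\sqrt{1+\|Xx\|^2}-\langle b,x\rangle.$$

If $x$ does not solve the block, then $q(x)\ge1/4$ and $Q(x)\ge0$. Also, $q(n)=0$ and $\|\nabla^2q\|_{S_p}\le10m^{1/p}$. The function $Q$ is convex, and its first three derivatives along unit directions are bounded by $4$, $9$ and $81$.

We join $J$ blocks by a smooth maximum that ignores small arguments exactly. Let $k=\lceil\log_2(J+1)\rceil+2$, and set

$$\psi(z)=\frac k{k+1}\Big(\frac zk\Big)_+^{k+1},\qquad S(u_0,\dots,u_J)=\min_t\Big\{t+\sum_j\psi(u_j-t)\Big\}.$$

**Lemma D.1.** The function $S$ is convex and $C^3$, its gradient is a probability vector, and $\max u-k\le S(u)\le\max u$. Arguments with $u_j\le\max u-k$ have zero derivative, and deleting them changes neither the value nor the other derivatives. At each point, $\nabla^2S$ is dominated by a diagonal matrix of trace at most $2$, and $|\nabla^3S[v,v,v]|\le32\|v\|_\infty^3$.

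*Proof.* Partial minimization preserves convexity. The optimal $t$ is the unique solution of $\sum_j\pi_j=1$, where $\pi_j=((u_j-t)/k)_+^k$. It is a $C^2$ function of $u$ by the implicit function theorem, and $\nabla S=\pi$.

Since $\pi_j\le1$, we have $t\ge\max u-k$. This gives the lower bound and the deletion property. Substituting $t=\max u$ gives the upper bound.

Write $\psi_j''$ and $\psi_j'''$ for the derivatives at $u_j-t$, and let $\bar v=\sum_j\psi_j''v_j/\sum_j\psi_j''$. Differentiation gives

$$\nabla^2S[v,v]=\sum_j\psi_j''(v_j-\bar v)^2\le\sum_j\psi_j''v_j^2,\qquad\nabla^3S[v,v,v]=\sum_j\psi_j'''(v_j-\bar v)^3.$$

Finally, $\sum_j\psi_j''=\sum_j\pi_j^{1-1/k}\le(J+1)^{1/k}\le2$, and $\sum_j\psi_j'''\le(J+1)^{2/k}\le4$. ∎

Let $\kappa=k+2$. For $J$ blocks and $x=(x_1,\dots,x_J)\in\mathbb R^{mJ}$, define

$$f(x)=S\big(-(2J+1)\kappa,\ Q_1(x_1)-\kappa,\ \dots,\ Q_J(x_J)-J\kappa\big).$$

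**Lemma D.2.**

(a) The function $f$ is convex, $\|\nabla^2f\|_{S_p}\le41m^{1/p}$, and $\nabla^2f$ is $C$-Lipschitz.

(b) It has a minimizer of norm at most $R_0=800\kappa mJ^{3/2}$.

(c) If $Q_J(x_J)\ge0$, then $f(x)-\min f\ge J\kappa$.

(d) If $Q_j(x_j)\ge0$ and $Q_i(x_i)\le2$ for all $i>j$, deleting the blocks after $j$ changes neither $f(x)$ nor $\nabla f(x)$.

*Proof.* (a) The function $S$ is convex and nondecreasing, so $f$ is convex. Its Hessian is $\sum_j\pi_j\nabla^2Q_j$ plus a positive semidefinite matrix of trace at most $2\cdot4^2$. The first part has $S_p$ norm at most $9m^{1/p}$.

Let $u$ be the argument of $S$ along a unit-speed line. The third derivative of $f$ on this line is

$$\nabla^3S[u',u',u']+3\nabla^2S[u',u'']+\langle\pi,u'''\rangle.$$

Its magnitude is at most $32\cdot4^3+3\cdot2\cdot4\cdot9+81$. Polarization gives the Lipschitz bound.

(b) At $x_j=(2J+2)\kappa n_j$, all other arguments lie at least $k$ below the constant one. Hence $\nabla f=0$ and $f\le-(2J+1)\kappa$ there.

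(c) In this case $f(x)\ge-J\kappa-k$. Compare with the value in (b).

(d) Each argument $i>j$ is at most $2-(j+1)\kappa=-j\kappa-k$. Apply Lemma D.1. ∎

### D.2. Deterministic Algorithms

**Lemma D.3.** For a deterministic algorithm with fewer than $mJ$ queries, there are blocks and an isometry $U$ such that its output on $f(U^\top\cdot)$ has gap at least $J\kappa$. Likewise, fewer than $m$ queries leave gap at least $1/4$ on some $q(U^\top\cdot)$.

*Proof.* Use the chain block, given by $(Xv)_i=v_i-v_{i+1}$ for $i<m$, $b=e_1/\sqrt m$ and $n=\sqrt m\,\mathbf 1$. By Cauchy–Schwarz, no vector with last coordinate zero solves it.

Order the $mJ$ coordinates block by block. Suppose that $x$ is supported on the first $i-1$ of them. Lemma D.2(d) applies to the block containing coordinate $i$, and $X^\top X$ is tridiagonal. So $\nabla f(x)$ is supported on the first $i$ coordinates.

Work in dimension $2mJ$, and treat the output as a final query. Choose column $i$ of $U$ orthogonal to the earlier columns and to the first $i$ queries. The $i$-th answer then depends only on the first $i$ columns, so these choices are consistent. The last coordinate of the embedded output is zero, and Lemma D.2(c) applies. The argument for $q$ is the same. ∎

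### D.3. Randomized Algorithms

**Lemma D.4.** For $m\ge8$, there is a random block with fixed $b$ that has the following property. If an algorithm adaptively chooses at most $m/2$ points $x$, seeing $X^\top Xx$ after each, then one of them solves the block with probability at most $1/8$.

*Proof.* Fix $b$ with $\|b\|=1/(50\sqrt m)$. First let $X\in\mathbb R^{(m-1)\times m}$ have independent $N(0,1/m)$ entries. We may assume that the queries $v_1,\dots,v_t$ are orthonormal, provided we bound the probability that any point in their span solves the block. Put

$$A_0=mX^\top X,\qquad l_i=\frac{A_{i-1}v_i}{\sqrt{v_i^\top A_{i-1}v_i}},\qquad A_i=A_{i-1}-l_il_i^\top.$$

The first $i$ answers are determined by $l_1,\dots,l_i$. Rotational invariance gives, inductively, the Bartlett decomposition. Conditionally on the past, $l_i=\xi_iv_i+g_i$, and the following are independent:

- $\xi_i^2$ is chi-squared with $m-i$ degrees of freedom;
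- $g_i$ is standard Gaussian on $\{v_1,\dots,v_i\}^\perp$;
- $A_i$ is standard Wishart on that space, with $m-i-1$ degrees of freedom.

Set $r_0=b$, $z_i=\langle r_{i-1},v_i\rangle/\xi_i$ and $r_i=r_{i-1}-z_il_i$. Then $r_i\perp v_1,\dots,v_i$. Since $\mathbb E\xi_i^{-2}=1/(m-i-2)\le4/m$, conditionally on the past,

$$\mathbb Ez_i^2\le\frac4m\|r_{i-1}\|^2,\qquad\mathbb E\|r_i\|^2=\|r_{i-1}\|^2+\frac{2\langle r_{i-1},v_i\rangle^2}{m-i-2}\le\Big(1+\frac8m\Big)\|r_{i-1}\|^2.$$

Thus $\mathbb E[m\sum_iz_i^2]\le2e^4m\|b\|^2\le1/16$. Every $x$ in the span satisfies

$$\langle b,x\rangle=\sum_iz_i\langle l_i,x\rangle\le\Big(m\sum_iz_i^2\Big)^{1/2}\|Xx\|.$$

By Markov's inequality, the span contains a solving point with probability at most $1/16$.

Gaussian concentration gives $\Pr(\|X\|>3)\le e^{-m/2}$. The null direction of $X$ is uniform, so its unit vector $\hat n$ satisfies $|\langle b,\hat n\rangle|\ge\|b\|/(4\sqrt m)$ with probability at least $3/4$. Hence $(X,b)$ is a block with probability at least $1/2$. Conditioning on this event at most doubles the bound. ∎

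**Lemma D.5.** Suppose that a randomized algorithm makes fewer than $mJ/8$ queries, bounded as in Theorem 4.3. On some $f(U^\top\cdot)$, its gap is at least $J\kappa$ with probability at least $1/2$. For $m\ge8$, fewer than $m/8$ queries likewise leave gap at least $1/4$ on some $q$.

*Proof.* Treat the output as a final query. The claim for $q$ follows from Lemma D.4.

For $f$, draw independent blocks from Lemma D.4 if $m\ge8$, and use chain blocks otherwise. Let $U=(U_1,\dots,U_J)$ be a uniformly random isometry into $\mathbb R^d$.

Consider a modified oracle that opens the blocks in order. The first query opens block $1$. If $j<J$ is the last open block, a later query $w$ opens block $j+1$ when $Q_j(U_j^\top w)<0$. Each query opens at most one block. The oracle then answers with the unopened blocks deleted.

Conditionally on the past and the open frames, the unopened frames are uniform in the orthogonal complement. For $d$ large, with probability at least $7/8$, every query $w$ therefore has $\|U_i^\top w\|\le1/4$ for each block $i$ not opened before it. On this event, those blocks have $Q_i\in[0,2]$. Lemma D.2(d) then shows that the modified and true oracles agree throughout.

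On the same event, a gap below $J\kappa$ requires every block to be solved at a query later than the one that opened it. This takes at least $J$ queries before the output, which settles the case $m<8$.

For $m\ge8$, call a block *fast* if it is solved within $\lfloor m/2\rfloor$ queries, counting the one that opens it. Fix $U$ and the other blocks. The modified oracle depends on $X_j$ only through one product with $X_j^\top X_j$ per query, starting when block $j$ opens. So each block is fast with probability at most $1/8$.

With probability at least $3/4$, fewer than half of the blocks are fast. Success then requires at least $J\lfloor m/2\rfloor/2\ge mJ/8$ queries. The success probability is therefore at most $1/8+1/4$, on average and hence for some instance. ∎

**Proof of Theorem 4.3.** Take $F_s=0$.

First use $F(w)=8\varepsilon\,q(200m\,U^\top w/R)$. It satisfies Assumption 4.1 if $Cm^{2+1/p}\le a$, and a gap of $1/4$ in $q$ becomes $2\varepsilon$. Lemmas D.3 and D.5 give the lower bound $\Omega(a^{p/(2p+1)})$.

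Next use

$$F(w)=\frac{2\varepsilon}{J\kappa}\,f\big(R_0U^\top w/R\big).$$

By Lemma D.2, this function is admissible if $C\kappa m^{2+1/p}J^2\le a$ and $C\kappa^2m^3J^{7/2}\le c$. It then requires $\Omega(mJ)$ queries.

Put $\Lambda=\log(2+a)$. Since $\kappa=O(\Lambda)$ for $J\le a$, it suffices that

$$m^{2+1/p}J^2\le a':=\frac a{C\Lambda},\qquad m^3J^{7/2}\le c':=\frac c{C\Lambda^2}.$$

Choose $a_0$ so that $a'\ge1$. Let $(m_*,J_*)$ solve (6) for $(a',c')$, and let $T'=m_*J_*$. By (11), $T'\ge(a^pc^2)^{1/(2p+7)}/(C\Lambda)$. There are three cases.

- If $m_*,J_*\ge1$, round both down. Then $mJ\ge T'/4$.
- If $J_*<1$, then $T'\le a^{p/(2p+1)}$ by (11), and the quadratic bound suffices.
- If $m_*<1$, then $T'>\sqrt{a'}$ and $c'=T'^{7/2}m_*^{-1/2}\ge a'^{7/4}$. Take $m=1$ and $J=\lfloor\sqrt{a'}\rfloor$.

Together with the quadratic bound, each case gives $\Omega(\Phi_p/\Lambda)$. ∎

## E. Proofs for Section 4.2

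**Proof of Proposition 4.4.** The regularizer cancels, so

$$\|\nabla^2F(w)-\nabla^2F_s(w)\|_{S_p}\le\int\|\nabla^2_w\ell(w,z)\|_{S_p}\,d|P-P_s|(z)\le2\beta\,\mathrm{TV}(P,P_s).\qquad∎$$

**Proof of Corollary 4.5.** The sample Hessian $h_y''(\langle x,w\rangle)xx^\top$ has trace norm at most $1$ and is $1$-Lipschitz in $w$. Theorem 4.2 with $p=1$, $\delta=2\tau$ and $\gamma=1$ gives the first bound.

For the second, restart the algorithm at its previous output, with $R_j=2^{-j}R$ and $\varepsilon_j=\alpha R_j^2/8$. By strong convexity, run $j$ ends within distance $R_{j+1}$ of $w^*$. This run has $a=16\tau/\alpha$ and $c=8R_j/\alpha$. The mixed terms therefore form a geometric series, and $\lceil\log_2(R/r)\rceil$ runs suffice. ∎
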